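# Stability of the characterization of a distribution by smooth depth contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Zuo showed that a distribution with contiguous support, no mass on hyperplanes and smooth Tukey depth contours is determined by its depth. We strengthen this uniqueness theorem to a stability inequality. For any distribution on $\mathbb R^d$, $d\ge2$, we bound how far the probabilities of halfspaces can move when the depth changes by at most $\varepsilon$. Under the assumptions of Kong and Zuo the bound tends to zero with $\varepsilon$. For uniformly smooth contours and a density dominated by a multiple of the Cauchy density, it is $O(\varepsilon^{1/3}\log^2(1/\varepsilon))$. The exponent $1/3$ is optimal for the Cauchy distribution in every dimension $d\ge 2$, and for the normal distribution in dimensions two and three.

*AMS subject classifications:* primary 62H05; secondary 44A12, 52A20.

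*Keywords:* Halfspace depth; Depth contour; Characterization; Stability; Smooth contour.

## 1. Introduction

The Tukey depth [17] serves as a multivariate quantile function, so it is natural to ask how much of a distribution it retains. It determines empirical distributions [16,8], but Nagy [11] showed that it does not determine all distributions. Kong and Zuo [7, Theorem 3.2] proved uniqueness for distributions with contiguous support, no mass on hyperplanes and smooth depth contours. Nagy, Schütt and Werner [12] extended the underlying reconstruction formula to distributions that have all Dupin floating bodies. These results concern depth functions that agree exactly. In practice two depth functions are only known to be close, and their uniform distance is used as a test statistic [4]. The continuity results known to us, such as [10,6,3], go from the distribution to the depth.

We go in the opposite direction. Our main inequality bounds the distance between two arbitrary distributions in terms of the distance $\varepsilon$ between their depths, the roughness of the contours of one of them, and its concentration near hyperplanes. It contains the theorem of Kong and Zuo. For uniformly smooth contours and a density dominated by a multiple of the Cauchy density, it gives the rate $\varepsilon^{1/3}$ up to a logarithmic factor. Over this class the exponent is optimal in every dimension $d\ge2$. We also show that, for a positive continuous density, a single tangent halfspace whose mass exceeds the level of its contour rules out every power rate.

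## 2. Definitions and notation

Throughout, $d\ge2$ and distributions are Borel probability measures on $\mathbb R^d$. The *Tukey depth* and the $p$-th *depth contour* of $P$ are
$$hd(x,P)=\inf_{u\in\mathbb S^{d-1}}P\{y:u^Ty\ge u^Tx\},\qquad D(p)=\{x:hd(x,P)\ge p\}.$$
A point of maximal depth is a *Tukey median*. Let $\Delta(P)$ be the supremum of the masses of hyperplanes.

We use the following standard facts; see [10,12,14]. The depth is upper semicontinuous, and $D(p)$ is compact and convex for $p>0$. If $\Delta(P)=0$, the depth is continuous and its defining infimum is attained. By the centerpoint theorem, every distribution has a point of depth at least $1/(d+1)$.

A contour is *smooth* if it has nonempty interior and a unique supporting hyperplane at each boundary point. A *tangent halfspace* of a contour is a closed halfspace that meets it only in the bounding hyperplane. The support of $P$ is *contiguous* if no slab of positive width and zero mass has positive mass on both sides.

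Put $\|P-Q\|=\sup_H|P(H)-Q(H)|$, where $H$ runs over closed halfspaces. By the Cramér–Wold theorem this is a metric. We study the affine invariant quantity
$$\omega_P(\varepsilon)=\sup\Big\{\|P-Q\|:\ \sup_x|hd(x,P)-hd(x,Q)|\le\varepsilon\Big\},$$
where $Q$ runs over **all** distributions. The depth characterizes $P$ exactly when $\omega_P(0)=0$.

To avoid moment conditions, we use the central projection onto the upper half of $\mathbb S^d\subset\mathbb R^{d+1}$. Write $\hat y=(1,y)/\sqrt{1+|y|^2}$, and let $\hat y_0=e_0^T\hat y$ be its first coordinate. For $\nu\in\mathbb S^d$ and $r>0$, set
$$H_\nu=\{y:\nu^T\hat y\ge0\},\qquad N(\nu,r)=\{y:|\nu^T\hat y|\le r\},\qquad \Delta(P,r)=\sup_\nu P(N(\nu,r)).$$
Every closed halfspace is $H_\nu$ for exactly one $\nu\ne\pm e_0$. Compactness of $\mathbb S^d$ gives $\Delta(P,r)\downarrow\Delta(P)$ as $r\downarrow0$.

The standard Cauchy distribution, with density proportional to $(1+|y|^2)^{-(d+1)/2}$, projects to the uniform distribution on the hemisphere. Hence $\Delta(P,r)=O(r)$ whenever $P$ has a density dominated by a multiple of the Cauchy density.

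For $0<\varepsilon\le1/4$, define the *roughness* $\eta_P(\varepsilon)$ as the infimum of the numbers $\eta\ge\varepsilon$ with the following property.

> If $\eta\le p\le1/2-\eta$ and $x\in\partial D(p)$, and the halfspaces $H_\nu,H_{\nu'}$ have $x$ on their boundaries and interiors disjoint from $D(p+2\varepsilon)$, then $|\nu-\nu'|\le\eta$.

The roughness measures how far a hyperplane can pivot about a point of one contour before it cuts a slightly deeper one. The property weakens as $\eta$ grows and is void for $\eta>1/4$, so $\varepsilon\le\eta_P(\varepsilon)\le1/4$.

## 3. Retrieval theorem and stability theorem

In this section $0<\varepsilon\le1/4$. The retrieval theorems of [7,6] read the mass of a tangent halfspace from an exactly known contour. The following version allows errors in the depth.

**Theorem 3.1.** *Let $P,Q$ be distributions whose depths differ by at most $\varepsilon$ everywhere, and let $\eta_P(\varepsilon)<\eta\le1$. For a halfspace $H=H_\nu$, put $p=\sup_{x\in H}hd(x,P)$. Then*
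$$p-\varepsilon\le Q(H)\le(d+1)(p+\varepsilon).\tag{1}$$
*If $\eta\le p\le1/2-\eta$, then also*
$$Q(H)\le p+\varepsilon+Q(N(\nu,\eta)).\tag{2}$$
*For every value of $p$,*
$$|P(H)-Q(H)|\le2(d+1)\eta+2(P+Q)(N(\nu,\eta)).\tag{3}$$

The right side of (3) involves the unknown $Q$, which might concentrate near a hyperplane. The main step is to remove this dependence. Averaging (3) over random halfspaces shows that $Q$ cannot be much more concentrated than $P$.

**Theorem 3.2.** *There is a constant $C_d$ such that, for every distribution $P$ and $\eta=\eta_P(\varepsilon)$,*
$$\omega_P(\varepsilon)\le C_d\,\Delta\big(P,\ \eta\log^2(1/\eta)\big).$$
*If $P$ has contiguous support, $\Delta(P)=0$, and $D(p)$ is smooth for every $p\in(0,1/2)$, then $\eta_P(\varepsilon)\to0$, and hence $\omega_P(\varepsilon)\to0$, as $\varepsilon\to0$.*

The theorem of Kong and Zuo is the consequence $\omega_P(0)=0$. Quantitative Cramér–Wold theorems such as [2] do not give Theorem 3.2, since they start from closeness of all projections, which here is the conclusion.

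A power rate calls for a quantitative form of smoothness. We say that $P$ has *uniformly smooth contours* if, after a translation, there is $A\ge1$ such that the following hold for $0<p<q<1/2$.

- **(U1)** $D(p)$ is a union of closed balls of radius $\operatorname{diam}D(p)/A>0$, one of which is centered at the origin.
- **(U2)** Every point of $D(p)$ is within distance $A\operatorname{diam}D(p)\,\dfrac{q-p}{p(1-2p)}$ of $D(q)$.

**Theorem 3.3.** *If $P$ has uniformly smooth contours and $\Delta(P,r)=O(r)$, then*
$$\omega_P(\varepsilon)\le C_P\,\varepsilon^{1/3}\log^2(1/\varepsilon).$$

The cube root comes from the neighborhood of the median. At distance $w$ from it, turning a minimizing hyperplane through an angle $w$ costs only about $w^3$ in mass. The depth can therefore overlook an excess of mass of order $w$. The next theorem makes this precise. Put
$$\gamma_2=\gamma_3=\frac13,\qquad\gamma_d=\frac{5d-7}{9d-3}\quad(d\ge4).$$

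**Theorem 3.4.** *(a) For the standard Cauchy distribution in any dimension $d\ge2$, there is $c>0$ with $\omega_P(\varepsilon)\ge c\,\varepsilon^{1/3}$.*

*(b) Let $P$ have a density that is bounded away from zero near a Tukey median $\mu$. Suppose that $(u,t)\mapsto P\{y:u^T(y-\mu)\ge t\}$ is $C^3$ for $u\in\mathbb S^{d-1}$ and $t$ near $0$. Then for every $\gamma>\gamma_d$ there is $c>0$ with $\omega_P(\varepsilon)\ge c\,\varepsilon^\gamma$.*

Under the assumptions of Kong and Zuo, every tangent halfspace of $D(p)$ has mass exactly $p$. This is the floating body property of [12]. By itself it does not give stability: the $1$-symmetric distribution in the counterexample of [11] has this property, with cubes as contours, and yet $\omega_P(0)>0$. For positive continuous densities it is, however, necessary for a power rate.

**Theorem 3.5.** *Let $\Delta(P)=0$. Suppose that both halfspaces bounded by a hyperplane $E$ have mass greater than $\sup_{x\in E}hd(x,P)$, and that $P$ dominates a positive multiple of Lebesgue measure on a ball centered on $E$. Then there is $c>0$ with $\omega_P(\varepsilon)\ge c/\log(1/\varepsilon)$.*

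This applies if $P$ has a positive continuous density and, for some positive $p$ below the maximal depth, a tangent halfspace of $D(p)$ has mass greater than $p$. It also applies if the density is bounded below on some ball and the maximal depth is less than $1/2$, as for the uniform distribution on a triangle. In that case one takes a halving hyperplane through the center of the ball. The mechanism is the familiar instability of limited angle tomography [13]; see also [18].

We end with examples, including a class that is not elliptically symmetric.

**Corollary 3.1.** *Let $P$ be one of the following:*

*(i) a nondegenerate normal distribution, a nondegenerate multivariate Student distribution with at least one degree of freedom, or the uniform distribution on a solid ellipsoid;*

*(ii) a distribution with density $e^{-V}$, where $V$ is even and $C^2$, and $\kappa I\le\nabla^2V\le\Lambda I$ for some $0<\kappa\le\Lambda$.*

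*Then $\omega_P(\varepsilon)=O(\varepsilon^{1/3}\log^2(1/\varepsilon))$. If $d\in\{2,3\}$, or if $P$ is a Cauchy distribution, then $\omega_P(\varepsilon)=\varepsilon^{1/3+o(1)}$ as $\varepsilon\to0$.*

We do not know whether the logarithmic factor is needed. For the normal distribution with $d\ge4$, our results place the best exponent in $[1/3,\gamma_d]$ but do not identify it.

## Appendix. Proofs of the theorems

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$ or $Q$, and in A.2 they depend only on $d$.

### A.1. Proof of Theorem 3.1

The lower bound in (1) holds because $Q(H)\ge hd(x,Q)$ for $x\in H$. If $Q(H)>0$, apply the centerpoint theorem to $Q$ conditioned on $H$. The resulting point lies in $H$ and has $Q$-depth at least $Q(H)/(d+1)$. This gives the upper bound.

Let $\eta\le p\le1/2-\eta$. The supremum defining $p$ is attained, so $H$ meets $D(p)$, and it misses $D(p+2\varepsilon)$. The latter set is nonempty, since otherwise two opposite halfspaces through a point of $\partial D(p)$ would violate the defining property of $\eta$. By convexity, $\partial H$ meets $D(p)$. Being connected and unbounded, it contains a point $x\in\partial D(p)$.

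Choose $x_j\to x$ outside $D(p)$. Since $hd(x_j,Q)<p+\varepsilon$, there are halfspaces $H_j$ with $x_j\in\partial H_j$ and $Q(H_j)<p+\varepsilon$. They miss $D(p+2\varepsilon)$, whose points have $Q$-depth at least $p+\varepsilon$. Along a subsequence their normals converge, and we obtain a limiting halfspace $H_{\nu'}$ with $x$ on its boundary.

Each interior point of $H_{\nu'}$ lies in $H_j$ for all large $j$. Thus $\operatorname{int}H_{\nu'}$ misses $D(p+2\varepsilon)$ and, by Fatou's lemma, has $Q$-mass at most $p+\varepsilon$. The definition of roughness gives $|\nu-\nu'|\le\eta$, so $H\setminus\operatorname{int}H_{\nu'}\subset N(\nu,\eta)$. This proves (2).

Both (1) and (2) also hold with $P$ in place of $Q$. Put $M=(P+Q)(N(\nu,\eta))$. If $p\le1/2-\eta$, they give $|P(H)-Q(H)|\le2(d+1)\eta+M$. If the supremum of the depth over $H_{-\nu}$ is at most $1/2-\eta$, apply this bound to $H_{-\nu}$ and add $(P+Q)(\partial H)\le M$. In the remaining case, (1) for both halfspaces places $P(H)$ and $Q(H)$ in $[1/2-2\eta,\,1/2+2\eta+M]$. So (3) holds in all cases. ∎

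### A.2. Proof of Theorem 3.2

*Step 1: two elementary bounds.* For every distribution $P$, $r>0$ and $\lambda\ge1$,
$$\Delta(P,r)\ge c\min(r,1),\qquad\Delta(P,\lambda r)\le C\lambda\,\Delta(P,r).\tag{4}$$
The first follows by averaging $P(N(\nu,r))$ over uniformly distributed $\nu$. It implies the second when $\lambda r>1/4$.

If $\lambda r\le1/4$, let $\xi$ be uniform in the ball of radius $2\lambda r$ about $0$ in $\mathbb R^{d+1}$, so that $|\nu+\xi|\ge1/2$. For $y\in N(\nu,\lambda r)$, the event $|(\nu+\xi)^T\hat y|\le r/2$ has probability at least $c/\lambda$. On this event $y\in N((\nu+\xi)/|\nu+\xi|,r)$. Fubini's theorem gives the second bound.

*Step 2: averaging (3).* Put $\eta=2\eta_P(\varepsilon)\le1/2$ and $m=\log(1/\eta)$, and let $Q$ be as in Theorem 3.1. For $\xi\in\mathbb R^{d+1}\setminus\{0\}$, inequality (3) for two opposite halfspaces gives
$$\Big|\int\operatorname{sign}(\xi^T\hat y)\,d(Q-P)\Big|\le C\eta+4(P+Q)\big(N(\xi/|\xi|,\eta)\big).\tag{5}$$

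Fix $r\in[\eta,1/2]$ and $\nu\in\mathbb S^d$, and write $S=\Delta(P,r)+\Delta(Q,r)$. For $h\in[r,1]$ define
$$\alpha=\frac{\hat y_0}{h},\qquad\beta=\frac{\nu^T\hat y}{r},\qquad\varphi_h(y)=\frac{\alpha}{(1+\alpha^2+\beta^2)^{3/2}}.$$
Let $Z=(Z_1,Z_2,\Gamma)$ be standard normal in $\mathbb R\times\mathbb R\times\mathbb R^{d+1}$, and put $\xi=Z_1e_0/h+Z_2\nu/r+\Gamma$. For $b>0$,
$$\mathbb E\big[Z_1\operatorname{sign}(\alpha Z_1+\beta Z_2+b\,\Gamma^T\hat y)\big]=\sqrt{2/\pi}\;\alpha\,(\alpha^2+\beta^2+b^2)^{-1/2}.$$
Differentiate at $b=1$, letting the derivative on the left fall on the density of $b\Gamma$. This gives
$$\varphi_h(y)=\mathbb E\big[W\operatorname{sign}(\xi^T\hat y)\big],\qquad W=\sqrt{\pi/2}\;Z_1(d+1-|\Gamma|^2).$$

We have $|W|\le C(1+|Z|^3)$ and $|\xi|\le2|Z|/r$. Also $\xi^T\hat y=Z^Tv$, where $v=(\alpha,\beta,\hat y)$ has length at least $\sqrt{1+\beta^2}$. Thus $y\in N(\xi/|\xi|,\eta)$ implies $|Z^Tv|/|Z|\le2\eta/r$. Since $Z/|Z|$ is uniform and independent of $|Z|$,
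$$\mathbb E\big[|W|\,\mathbf 1\{y\in N(\xi/|\xi|,\eta)\}\big]\le\frac{C\eta}{r\sqrt{1+\beta^2}}.$$
By (4),
$$\int\frac{d(P+Q)}{\sqrt{1+\beta^2}}\le C\sum_{j=0}^{\lceil\log_2(1/r)\rceil}2^{-j}(P+Q)(N(\nu,2^jr))\le CmS,$$
and also $\eta\le C(\eta/r)S$. Multiplying (5) by $|W|$ and taking expectations, we obtain
$$\Big|\int\varphi_h\,d(Q-P)\Big|\le C\,\frac{\eta m}{r}\,S.\tag{6}$$

*Step 3: the concentration of $Q$.* Let $\varphi$ be the sum of $\varphi_h$ over the powers of two $h\in[r,1]$. There are at most $Cm$ terms. Summing over the dyadic values of $\alpha$ gives $\varphi\le C/(1+\beta^2)$, so by (4),
$$\int\varphi\,dP\le C\sum_{j\ge0}4^{-j}\Delta(P,2^jr)\le C\Delta(P,r).$$
If $y\in N(\nu,r)$ and $\hat y_0\ge r$, then $|\beta|\le1$ and one term has $\alpha\in(1/2,1]$. Hence $\varphi(y)\ge1/11$.

The remaining set $\{\hat y_0<r\}$ is covered by the $2d$ halfspaces $\{\pm y_i\ge1/(2\sqrt d\,r)\}$, each contained in $N(e_0,2\sqrt d\,r)$. In (1) we always have $p\le P(H)$. So (1), (4) and $\varepsilon\le r$ give $Q\{\hat y_0<r\}\le C\Delta(P,r)$.

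Combine these bounds with (6) and take the supremum over $\nu$. For some $C_1\ge2$ depending only on $d$,
$$\Delta(Q,r)\le C_1\Delta(P,r)+C_1\frac{\eta m^2}{r}\big(\Delta(P,r)+\Delta(Q,r)\big).$$
Choose $r=2C_1\eta m^2\ge\eta$. If $r\le1/2$, we get $\Delta(Q,r)\le C\Delta(P,r)$, and (3) yields $\|P-Q\|\le C\Delta(P,r)$. If $r>1/2$, the last inequality is immediate from (4). One more use of (4) gives the stated bound.

*Step 4: smooth contours.* Assume the hypotheses of the second assertion. We first note that every point $y$ of depth exactly $p\in(0,1/2)$ lies on $\partial D(p)$. Otherwise a minimizing halfspace at $y$ would contain a strictly smaller parallel halfspace meeting $D(p)$. Both would have mass $p$, contrary to contiguity.

Suppose that $\eta_P(\varepsilon_j)>\eta>0$ along a sequence $\varepsilon_j\to0$. For large $j$ the defining property fails for $\eta$, at some level $p_j\in[\eta,1/2-\eta]$ and point $x_j\in\partial D(p_j)$. Pass to a subsequence along which the levels, points and halfspaces converge. By continuity of the depth, we obtain a point $x$ of depth $p\in(0,1/2)$ and two distinct halfspaces with $x$ on their boundaries, whose interiors contain no point of depth greater than $p$.

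By the preceding observation, $x\in\partial D(p)$ and all interior points of $D(p)$ have depth greater than $p$. Both halfspaces are therefore tangent at $x$, which contradicts smoothness. Thus $\eta_P(\varepsilon)\to0$. Since $\Delta(P,r)\downarrow0$, also $\omega_P(\varepsilon)\to0$. ∎

### A.3. Proof of Theorem 3.3

Let $\eta=(128A^4\varepsilon)^{1/3}$. We may assume that $\varepsilon$ is so small that $2\varepsilon<\eta\le1/4$. Take $p\in[\eta,1/2-\eta]$, so that $p(1-2p)\ge\eta/2$. Put $q=p+2\varepsilon$ and $\rho=\operatorname{diam}D(p)/A$.

Let $x\in\partial D(p)$. By (U1), $D(p)$ contains the ball of radius $\rho$ centered at $x-\rho u$, where $u$ is the outer unit normal at $x$. Also $u^Tx\ge\rho\ge|x|/A$.

Suppose that $v$ is a unit vector and $\{y:v^Ty>v^Tx\}$ misses $D(q)$. The point $x-\rho u+\rho v\in D(p)$ is then at distance at least $\rho|u-v|^2/2$ from $D(q)$. So (U2) gives $|u-v|^2\le8A^2\varepsilon/\eta$.

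The vectors $(-u^Tx,u)$ and $(-v^Tx,v)$ differ by at most $|u-v|\sqrt{1+|x|^2}$, and the first has length at least $\sqrt{1+|x|^2}/A$. Their normalizations thus differ by at most $2A|u-v|$. Hence any two halfspaces in the definition of roughness satisfy
$$|\nu-\nu'|\le4A\,(8A^2\varepsilon/\eta)^{1/2}=\eta.$$
So $\varepsilon\le\eta_P(\varepsilon)\le C\varepsilon^{1/3}$, and Theorem 3.2 applies. ∎

### A.4. Proof of Theorem 3.4(a)

Since $\omega_P$ is nondecreasing, each lower bound need only be proved for small $\varepsilon$.

Let $\sigma$ be the uniform distribution on $\mathbb S^d$. The hemispherical transform is a bijection of the smooth odd functions on $\mathbb S^d$ [15]. Equivalently, every smooth odd $B$ has the form
$$B(\nu)=\int\operatorname{sign}(\nu^TY)\,g(Y)\,d\sigma(Y)$$
with $g$ smooth and odd.

Fix $u_0\in\mathbb S^{d-1}$ and a small $w>0$, and let $\nu_0$ be the normalization of $(-3w,u_0)$. Choose $B$ supported within angle $\pi/4$ of $\pm\nu_0$, nonnegative on the cap about $\nu_0$, with $B(\nu_0)=1$. We take $B$ to be a rotation of one fixed function, so that $\sup|g|$ does not depend on $w$. Extend $B$ and $g$ homogeneously, with degrees $0$ and $-d-1$.

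Let $T$ multiply $\nu_0$ by $1/w$ and fix $\nu_0^\perp$. Since $|TY|\ge1$ on the sphere, $g(TY)$ is bounded there uniformly in $w$. For $f$ homogeneous of degree $-d-1$, polar coordinates give $\int f(TY)\,d\sigma=|\det T|^{-1}\int f\,d\sigma$. Under $P$, the point $\hat y$ is uniform on a hemisphere, and the integrand below is even in $\hat y$. Therefore
$$\int\operatorname{sign}(\nu^T\hat y)\,g(T\hat y)\,dP(y)=wB(T^{-1}\nu).$$
The right side vanishes unless $\nu$ is within angle $w$ of $\pm\nu_0$. In particular it vanishes at $e_0$, so $\int g(T\hat y)\,dP=0$. For a small $c>0$ independent of $w$, the measure $dQ=(1+2c\,g(T\hat y))\,dP$ is a distribution, and
$$Q(H_\nu)-P(H_\nu)=c\,wB(T^{-1}\nu).$$
Thus $\|P-Q\|\ge cw$.

For small $w$, any halfspace that gains mass has the form $\{u^Ty\ge t\}$ with $w\le t\le5w$ and $|u-u_0|\le2w$. Only the opposite halfspaces lose mass. Each of these contains a halfspace with $0$ on its boundary, whose $Q$-mass is still $1/2$. Hence $hd(\cdot,Q)\ge hd(\cdot,P)$, with equality at $0$.

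We have $P\{u^Ty\ge t\}=1/2-\pi^{-1}\arctan t$, so the minimizing direction at $x\ne0$ is $u=x/|x|$. Its halfspace keeps its mass unless $|x|\le5w$ and $|u-u_0|\le2w$. In that case choose a unit vector $v$ with $|v-u|=5w$. The halfspace $\{v^Ty\ge v^Tx\}$ keeps its mass, which is at most
$$hd(x,P)+\frac{|x|\,|u-v|^2}{2\pi}\le hd(x,P)+20w^3.$$
Therefore $\omega_P(20w^3)\ge cw$. ∎

### A.5. Proof of Theorem 3.4(b)

If $hd(\mu,P)<1/2$, apply Theorem 3.5, proved independently in A.6, to a halving hyperplane through $\mu$. So assume $hd(\mu,P)=1/2$. After an affine map, $\mu=0$ and the density is bounded below on the ball of radius $16$ about $0$.

The function $(v,x)\mapsto P\{v^Ty\ge v^Tx\}$ is $C^3$ for small $|x|$ and equals $1/2$ at $x=0$. Its second derivatives in $v\in\mathbb S^{d-1}$ are therefore $O(|x|)$. If $|x|$ is small and $u$ is a minimizing direction at $x$, it follows that
$$P\{v^Ty\ge v^Tx\}\le hd(x,P)+C|x|\,|u-v|^2.\tag{7}$$

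The perturbation in A.4 used the Cauchy tails, whereas here it must have bounded support. We first push mass away from a central hyperplane. We then add oscillations that cancel the effect on a fine net of halfspaces.

Write $y=(s,z)\in\mathbb R\times\mathbb R^n$ with $n=d-1$, and $H(\theta,t)=\{s\ge t+\theta^Tz\}$. For a compactly supported $C^1$ function $G$, put
$$RG(\theta,t)=\int G(t+\theta^Tz,z)\,dz=\int_{H(\theta,t)}(-\partial_sG)\,dy.$$
Fix a unit vector $e\in\mathbb R^n$ and let $\Phi(\theta,t)=t+|\theta+4e|^2/2$. Fix a smooth $2\pi$-periodic function $\psi\ge0$ with mean one that is nonzero on at most $1/100$ of each period.

**Lemma A.1.** *Let $N\ge1$ be an integer, let $k\ge1$, and let $b$ be a smooth real function supported in $\{|\theta|\le2,|t|\le2\}$. There is a real $C^1$ function $G$, supported in $\{|s|\le14,|z|\le6\}$, such that everywhere*
$$|\partial_sG|\le Ck^{(d+1)/2},\qquad\big|RG-b\,(\psi(k\Phi)-1)\big|\le Ck^{-N}.$$
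*Here $C$ depends only on $d$, $N$, $\psi$ and bounds for finitely many derivatives of $b$.*

*Proof.* The Fourier coefficients of $\psi-1$ decay rapidly, and its constant term is zero. By summing and taking real parts, it suffices to prove the same bounds, with $\lambda\ge1$ in place of $k$, for the target $b\exp(i\lambda\Phi)$ and a complex $G$. Take
$$G=\lambda^{n/2}f(s,z)\exp\big(i\lambda(s+4e^Tz-|z|^2/2)\big),\qquad f=\sum_{j=0}^{N-1}\lambda^{-j}f_j.$$
With $z_0=\theta+4e$,
$$RG(\theta,t)=\exp(i\lambda\Phi)\,\lambda^{n/2}\int f(t+\theta^Tz,z)\exp(-i\lambda|z-z_0|^2/2)\,dz.$$
For $|\theta|\le3$, the stationary phase expansion for a quadratic phase [5, Section 7.7] gives, uniformly,
$$\exp(-i\lambda\Phi)RG=c_n\sum_{j=0}^{N-1}\frac{(2i\lambda)^{-j}}{j!}\,\mathcal L_z^j\big[f(t+\theta^Tz,z)\big]_{z=z_0}+O(\lambda^{-N}).$$
Here $\mathcal L_z$ is the Laplacian and $c_n$ is a nonzero complex constant.

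The map $\Psi(\theta,t)=(t+\theta^Tz_0,z_0)$ is a diffeomorphism of $\mathbb R^d$. The coefficient of $\lambda^{-j}$ above is $c_nf_j\circ\Psi$ plus terms involving derivatives of $f_0,\dots,f_{j-1}$ at $\Psi(\theta,t)$. Choose the $f_j$ recursively so that this coefficient is $b$ for $j=0$ and zero for $0<j<N$. All $f_j$ are then supported in $\Psi(\operatorname{supp}b)\subset\{|s|\le14,\,|z-4e|\le2\}$.

For $|\theta|>3$ we have $b=0$, and $|z-z_0|\ge|\theta|/3$ on the support of the integrand. Each $z$-derivative of the amplitude costs $O(|\theta|)$, so each integration by parts gains $O(1/\lambda)$. Thus $RG=O(\lambda^{-N})$ uniformly there. Finally, $|\partial_sG|\le C\lambda^{n/2+1}=C\lambda^{(d+1)/2}$. ∎

*Step 1: the perturbation.* Fix $\iota\in(0,1/3)$ and let $\ell=\max\{0,(d-3)/(3d-1)\}$, so that $\gamma_d=(1+2\ell)/3$. For small $\varepsilon$ put
$$K=\varepsilon^{-\iota},\qquad L_*=\varepsilon^{\ell+\iota},\qquad w=(\varepsilon L_*^2)^{1/3},\qquad k(r)=K\max\{1,(r^3/\varepsilon)^{1/2}\}.$$
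Then $\varepsilon=o(w)$, $w=o(L_*)$ and $L_*=o(1)$.

Let $\chi\ge0$ be a nonzero smooth, radial, radially nonincreasing function supported in the unit ball of $\mathbb R^d$. Put $a(t)=-\frac{d}{dt}\int\chi(t,z)\,dz$. The function $a$ is odd, supported in $[-1,1]$ and nonnegative on $[0,1]$, and $\int_0^1a>0$. For a unit vector $u=(u_s,u_z)$, the integral of $\partial_s^2\chi$ over $\{u^Ty\ge t\}$ is $u_s^2a(t)$. Hence $g_0(s,z)=(\partial_s^2\chi)(s/w,z)$ satisfies
$$A(\theta,t):=\int_{H(\theta,t)}g_0\,dy=\frac{w^3}{\rho^2}\,a(t/\rho),\qquad\rho=\sqrt{w^2+|\theta|^2}.$$

Take a smooth $\zeta\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\zeta(2^jr)=1$ for $r>0$. Below, $L$ runs over the powers of two in $[w/2,L_*]$. Write
$$A_L(\theta,t)=A(\theta,t)\,\zeta(\rho/L)=w^3L^{-2}b_L(\theta/L,t/L).$$
The $b_L$ are supported in $\{|\theta|\le2,|t|\le2\}$, and their derivatives of each order are bounded uniformly in $L$ and $\varepsilon$. The remainder $A-\sum A_L$ vanishes for $\rho\le L_*/2$, so it is $O(w^3/L_*^2)=O(\varepsilon)$.

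Let $G_L$ be given by Lemma A.1 for $b_L$, $k(L)$ and a fixed $N\ge1/\iota$. Put
$$g(s,z)=g_0(s,z)-\sum_L(w/L)^3(\partial_sG_L)(s/L,z).$$
We claim that $(w/L)^3k(L)^{(d+1)/2}\le8K^{(d+1)/2}$. If $L^3\le\varepsilon$, this follows from $L\ge w/2$. If $L^3>\varepsilon$, it follows from
$$(w/L)^3(L^3/\varepsilon)^{(d+1)/4}=L_*^2(L^3/\varepsilon)^{(d-3)/4}\le1.$$
The last inequality is clear for $d\le3$. For $d>3$ it holds because $L\le L_*$ and $L_*^{3d-1}\le\varepsilon^{d-3}$.

Consequently $\sup|g|\le CK^{(d+1)/2}\log(1/\varepsilon)=o(K^d)$. Moreover, $g$ is the $s$-derivative of a function supported in the ball of radius $16$. So $Q=P+K^{-d}g\,dy$ is a distribution for small $\varepsilon$. It agrees with $P$ on halfspaces whose boundary is parallel to the $s$-axis. For the others, Lemma A.1 gives, uniformly in $(\theta,t)$,
$$(Q-P)(H(\theta,t))=K^{-d}\big(B(\theta,t)+O(\varepsilon)\big),\qquad B=\sum_LA_L\,\psi\big(k(L)\Phi(\theta/L,t/L)\big).\tag{8}$$

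*Step 2: the depth decreases by at most $C\varepsilon$.* We have $tB(\theta,t)\ge0$. So (8), applied to $H(\theta,t)$ and to its complement, gives $Q(H)\ge P(H)-C\varepsilon$ whenever $0\notin\operatorname{int}H$. Any other halfspace contains one with $0$ on its boundary, and thus has $Q$-mass at least $1/2-C\varepsilon$. Hence $hd(x,Q)\ge hd(x,P)-C\varepsilon$.

*Step 3: the depth increases by at most $C\varepsilon$.* Let $H$ be a minimizing halfspace for $P$ at $x=(x_s,x_z)$. By (8), we need only treat the case $\partial H=\partial H(\theta_0,t_0)$ with $B(\theta_0,t_0)\ne0$. Then $|t_0|\le\rho_0\le2L_*$, where $\rho_0$ is the value of $\rho$ at $\theta_0$. The smoothness assumption and the lower bound on the density give
$$1/2-C\rho_0\le P(H)=hd(x,P)\le1/2-c\min(|x|,1).$$
Thus $|x|\le C\rho_0\le1/2$ for small $\varepsilon$.

Turn the hyperplane about $x$ by setting
$$\theta=\theta_0+\tau e,\qquad t=t_0-\tau e^Tx_z,\qquad0\le\tau\le\tau_0:=100\rho_0/k(\rho_0).$$
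For small $\varepsilon$ we have $\tau_0\le\rho_0/100$. So only the values $L\in[0.495\rho_0,\,2.02\rho_0]$ contribute to $B$ along this path, and there are at most three of them. For each, $|\theta|/L<3$, and the argument of $\psi$ in (8) has $\tau$-derivative
$$\frac{k(L)}L\Big(4+\frac{e^T\theta}L-e^Tx_z\Big)\in\frac{k(L)}L\,\Big[\frac12,\,8\Big].$$

Since $k(L)/L\ge k(\rho_0)/(6\rho_0)$, this argument runs through at least one full period. Therefore $\psi$ is nonzero on at most $2/100$ of the interval traversed. By the derivative bounds, this corresponds to at most $32/100$ of $[0,\tau_0]$. Three such sets cannot cover $[0,\tau_0]$, so $B=0$ for some $\tau$.

The corresponding halfspace $H'$ has $x$ on its boundary, and its unit normal is within $\tau_0$ of that of $H$. By (7) and (8),
$$hd(x,Q)\le Q(H')\le hd(x,P)+C\rho_0^3/k(\rho_0)^2+C\varepsilon\le hd(x,P)+C\varepsilon.$$

*Step 4: the distributions are far apart.* At $\theta=0$,
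$$B(0,t)=w\,a(t/w)\sum_L\zeta(w/L)\,\psi\big(k(L)(t/L+8)\big),\qquad\sum_L\zeta(w/L)=1.$$
Since $\psi$ has mean one and $k(L)\ge K$, the average of $B(0,t)$ over $[0,w]$ is $w\big(\int_0^1a+O(1/K)\big)$. By (8), $\|P-Q\|\ge cK^{-d}w$. Hence
$$\omega_P(C\varepsilon)\ge c\,\varepsilon^{\gamma_d+(d+2/3)\iota}.$$
As $\iota$ can be taken arbitrarily small, the proof is complete. ∎

### A.6. Proof of Theorem 3.5

Use coordinates $y=(s,z)$ in which $E=\{s=0\}$ and the given ball is centered at $0$. Choose $p,c_1>0$ such that $E$ misses $D(p)$ and both sides of $E$ have mass greater than $p+c_1$. Call any hyperplane with these two properties *inactive*. Inactive hyperplanes form an open set, because $D(p)$ is compact and $\Delta(P)=0$. So we may fix $r>0$ with the following properties. On the ball of radius $r$ about $0$, $P$ dominates $c_0\,dy$ for some $c_0>0$. Every hyperplane that meets this ball and has a unit normal $u$ with $|u_z|\le r$ is inactive.

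We use the standard cutoffs obtained by repeated convolution [5, Chapter 1]. Take a fixed smooth probability density supported in the unit ball, and rescale it to radius $r/(4N)$. Convolve it $N$ times with the indicator of the ball of radius $r/2$, and call the result $\chi_N$. Then $0\le\chi_N\le1$, $\chi_N=1$ for $|y|\le r/4$, and $\chi_N=0$ for $|y|\ge r$. Its directional derivatives of order $j\le N$ are bounded by $(C_2N)^j$, with $C_2$ independent of $N$.

Put $\lambda=C_3N$ with $C_3$ large, $G=\lambda^{-1}\chi_N\cos(\lambda s)$, and $Q=P-(c_0/2)\,\partial_sG\,dy$. Since $|\partial_sG|\le2$, $Q$ is a distribution. For a halfspace $H$ with inner unit normal $u$,
$$Q(H)-P(H)=\frac{c_0u_s}{2\lambda}\int_{\partial H}\chi_N\cos(\lambda s).$$
This is always $O(1/N)$, and it is at least $c/N$ for $H=\{s\ge0\}$.

If $\partial H$ is not inactive, then either it misses the ball or $|u_z|>r$. In the latter case it contains a unit direction whose $s$-component exceeds $r$. Integrating by parts $N$ times in that direction gives
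$$|Q(H)-P(H)|\le C\big(C_2N/(r\lambda)\big)^N\le C2^{-N}.$$

If an inactive hyperplane passes through $x$, then $hd(x,P)<p$. For large $N$, both of its sides have mass greater than $p$ under both $P$ and $Q$. It follows that $|hd(x,P)-hd(x,Q)|\le C2^{-N}$ for all $x$. Thus $\omega_P(C2^{-N})\ge c/N$ for all large $N$. ∎

### A.7. Proof of Corollary 3.1

In case (i) we may assume that $P$ is spherically symmetric about $0$. All the listed densities are dominated by a multiple of the Cauchy density. They also satisfy the hypotheses of Theorem 3.4(b). In case (i), the common marginal density is smooth near $0$. In case (ii), differentiate $P(H(\theta,t))$ three times under the integral sign, in rotated coordinates; this involves only two derivatives of $e^{-V}$, and these have Gaussian decay. By Theorems 3.3 and 3.4, it remains to check (U1) and (U2).

Let $X\sim P$ and $0<p<1/2$. Define $h_p(u)$ by $\mathbb P[u^TX\ge h_p(u)]=p$, so that $D(p)=\bigcap_u\{x:u^Tx\le h_p(u)\}$. For every even log-concave density, $h_p$ is a norm. This is the floating body theorem of Meyer and Reisner [9] and Ball, in the form for measures given by Bobkov [1]. In case (i), $h_p$ is a multiple of the Euclidean norm. So in both cases $h_p$ is the support function of $D(p)$.

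For a unit vector $u$, let $f_u$ be the density of $u^TX$ and put $t=h_p(u)$. As $f_u$ is nonincreasing on $[0,\infty)$, we have $h_p(u)-h_q(u)\le(q-p)/f_u(t)$. Hence (U2) follows from
$$tf_u(t)\ge c\,p(1-2p).$$
For even log-concave $f_u$ this holds with $c=1$: the hazard rate is nondecreasing, so $f_u(t)/p\ge2f_u(0)$, while $1-2p\le2tf_u(0)$. For a Student density, $tf_u(t)/(p(1-2p))$ is continuous and positive, with positive limits at $0$ and $\infty$.

Condition (U1) is clear in case (i). In case (ii), let $v\perp u$ be a unit vector, let $\mathbb E_t$ denote expectation given $u^TX=t$, and put $b=\mathbb E_tX$ and $Y=v^T(X-b)$. At $(0,0)$, the function $J(\theta,\tau)=\mathbb P[(u+\theta v)^T(X-b)\ge\tau]$ satisfies
$$J=p,\qquad J_\tau=-f_u(t),\qquad J_\theta=0,\qquad J_{\theta\theta}=f_u(t)\,\mathbb E_t[Y^2\partial_uV(X)].$$
Implicit differentiation gives
$$\frac{d^2}{d\theta^2}h_p(u+\theta v)\Big|_{\theta=0}=\mathbb E_t[Y^2\partial_uV(X)].\tag{9}$$

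Now apply (9) and the floating body theorem to the normalized density with potential $V(y)-\kappa(u^Ty)^2/4$, at the level whose quantile in direction $u$ is $t$. The conditional distribution given $u^TX=t$ is unchanged. Hence $\mathbb E_t[Y^2(\partial_uV-\kappa t/2)]\ge0$.

Integration by parts gives $\mathbb E_t[Y\partial_vV]=1$ and $\mathbb E_t[(\partial_vV)^2]=\mathbb E_t[\partial_v^2V]\le\Lambda$. So $\mathbb E_tY^2\ge1/\Lambda$ by the Cauchy–Schwarz inequality, and (9) is at least $\kappa t/(2\Lambda)$.

Finally, $\kappa\le(-\log f_u)''\le\Lambda$. The lower bound follows from Prékopa's theorem, and the upper bound by differentiation. Comparing likelihood ratios on $[0,\infty)$ with normal densities gives
$$z_p/\sqrt\Lambda\le h_p(u)\le z_p/\sqrt\kappa,$$
where $z_p$ is the upper $p$-quantile of the standard normal distribution. Therefore $h_p-\rho|\cdot|$ is convex for $\rho=\kappa z_p/(2\Lambda^{3/2})$, which means that $D(p)$ is the sum of a convex set and a ball of radius $\rho$. Moreover, $D(p)$ contains the ball of radius $z_p/\sqrt\Lambda$ about $0$ and has diameter at most $2z_p/\sqrt\kappa$. This proves (U1). ∎
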